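# On the Exact Capacity of Compositional Nonparametric Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the VC dimension of the sum-product trees of Xu, Honorio and Wang, including its leading constant. For trees with $k$ operations over $N=pq\ge2$ features that vary freely near zero, it equals
$$(1+o(1))\Big(k\log_2N+\big(1-\tfrac1{2N}\big)\log_2k!\Big)$$
as $k\to\infty$, uniformly in $N$. Thus $\Theta(k\log(pq)+\log k!)$ samples are necessary and sufficient for classification. This order also holds for the cosine basis with at least two covariates. We further determine the VC dimension of every individual tree with distinct leaf labels. The estimate is always tight up to a constant factor, and is asymptotically exact when the dimension is superlinear in the number of additions.

## 1 Introduction

Short analytical expressions are attractive predictors because they can contain interactions of high order and still be readable. Xu, Honorio and Wang [15] model such an expression as a binary tree with $k$ additions and multiplications. Each leaf applies one of $q$ basis functions to one of $p$ covariates, and carries a real weight. They prove that $O(k\log(pq)+\log k!)$ samples suffice for a Lipschitz loss, and that $\Omega(k\log(pq)-\log k!)$ samples are needed to recover a product with unit weights.

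The term $\log k!$ dominates when the tree is large relative to the dictionary. In the upper bound of [15] it comes from counting trees, and a sharper count removes it (Lemma 2). One might therefore regard it as an artifact. We ask whether it is one when the tree is judged by its *misclassification rate*. More precisely, how many labels can $k$ operations memorize, and which trees memorize the most?

The answer is not proportional to the number of weights. The following cases of our results illustrate this, with logarithms in base 2.

- **Two features.** Trees whose leaves are multiples of just two variables have VC dimension $(\frac34+o(1))k\log k$. With one variable, the dimension is at most $k+1$.
- **Many features.** If the number $N$ of freely varying features tends to infinity at any rate, the dimension is $(1+o(1))(k\log N+\log k!)$.
- **A known tree.** The complete tree with distinct leaves, a multiplication at the root, and an even number of alternating levels has dimension $(\frac13+o(1))k\log k$. A sum of monomials has dimension at most $k+1$.

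We make three contributions. First, we prove an upper bound for arbitrary basis functions in which $\log k!$ has coefficient $1-\frac1{2N}$. Second, we prove a matching lower bound for every $N\ge2$. This is the main result: almost every addition can store $\log k$ labels, while almost every leaf stores another $\log N$. Third, we give a recursion that estimates the capacity of an individual tree.

For comparison, Warren's bound on sign patterns [14], used as in [3], gives the upper bound $(1+o(1))k\log(kN)$. This is not sharp for fixed $N$, and we know of no earlier lower bound with a matching constant for growing $N$. Real constants in the synthesis of Boolean functions were studied in [2, 13]. A sample in the Boolean cube has at most $2^N$ points, so results of that kind do not cover fixed $N$. Superlinear capacity is known for threshold networks [9] and has been analyzed for parity machines [12]. For rank-one tensor models, the bounds of [6] differ by a logarithmic factor. Recent bounds for expression trees [7, 11] are upper bounds that depend on Lipschitz constants.

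Our constructions borrow two classical ideas. One is Lupanov's grouping of the columns of a table by their contents [8]. The other is the evaluation of a polynomial with adapted coefficients, due to Motzkin and others (see [16]).

Section 2 defines the model. Sections 3 and 4 treat the sufficient and the necessary number of samples. Section 5 considers a single tree.

## 2 Compositional Trees for the Classification Problem

**The Weighted Labeled Binary Tree.** Fix basis functions $\phi_1,\dots,\phi_q:\mathbb R\to[-1,1]$. The $N=pq$ functions $\phi_i(x_j)$ of $x\in\mathbb R^p$ are the *features*. Following [15], $\mathcal F_{2k+1}$ is the set of binary trees with at most $k+1$ leaves, with internal nodes labeled $+$ or $*$ and leaves labeled by features. For a tree $f$, the class $\mathcal W(f)$ is obtained by multiplying the leaves by weights with $\|w\|_1\le1$. Let $\mathcal W_{2k+1}=\bigcup_{f\in\mathcal F_{2k+1}}\mathcal W(f)$.

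A function $g$ predicts $+1$ where $g>0$, and $-1$ elsewhere. We write $\mathrm{VC}(\mathcal W)$ for the largest size of a set that is *shattered*, meaning that $\mathcal W$ realizes all its labelings. The shattering is *strict* if this can be done with functions that do not vanish on the set. By the next lemma, the constraint on $\|w\|_1$ can be ignored.

**Lemma 1.** *Every tree $f$ with arbitrary real weights has a positive multiple in $\mathcal W(f)$.*

*Proof sketch.* Push a small scalar from the root to the leaves. ∎

(All lemmas in the main text are proved in full in Appendix A.)

**Rich Dictionaries.** A lower bound needs some assumption on the basis functions. Call the dictionary *rich* if the closure of $\{(\phi_1(x),\dots,\phi_q(x)):x\in\mathbb R\}$ contains a neighborhood of the origin. Any single continuous function that takes both signs is rich. By Kronecker's theorem, so is any family of cosines with rationally independent frequencies.

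For a rich dictionary, we may treat the features as free real variables when constructing a strictly shattered set. Indeed, we can shrink the finitely many feature vectors toward the origin and compensate in the weights. Strictness then lets us replace them by nearby attainable vectors.

**The Profile of a Tree.** We attach to each tree a nonincreasing list $c_1\ge c_2\ge\cdots$ of positive integers:

1. A leaf has the empty list.
2. At an addition, merge the lists of the two children and insert an entry 1.
3. At a multiplication, add the two lists term by term, padding the shorter one with zeros.

This *profile* is an instance of the partitions that Greene [4] associates with partial orders. Its entries sum to the number $a=a(f)$ of additions. Put
$$\lambda_i=|\{j:c_j\ge i\}|,\qquad \Lambda(f)=\sum_j\log (c_j!)=\sum_i\lambda_i\log i .$$

**Notation.** Logarithms are in base 2, $[r]=\{1,\dots,r\}$, and all implied constants are absolute. In Sections 3 and 4, $k$ exceeds an absolute constant, and
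$$L=\lceil\log k\rceil,\qquad \alpha=1-\frac1{2N},\qquad T(k,N)=k\log N+\alpha\log k!.$$
Note that $\log k!=k\log k-O(k)$ and $T(k,N)=\Theta(k\log(kN))$.

## 3 Sufficient Number of Samples

In this section, the dictionary is arbitrary. We show that a tree has one effective parameter per addition, plus one, and that a fraction of about $1/(2N)$ of its operations may be assumed to be multiplications.

**Lemma 2.** *We have $|\mathcal F_{2k+1}|\le(8N)^{k+1}$. Every function in $\mathcal W_{2k+1}$ is computed by a weighted tree $f\in\mathcal F_{2k+1}$ with $a(f)+1\le\alpha k+2$.*

*Proof sketch.* Count with Catalan numbers, and collect equal features within each sum. ∎

**Lemma 3.** *Let $f$ be a tree, $n=a(f)+1$ and $m\ge n$. With arbitrary real weights, $f$ realizes at most*
$$\Big(\frac{8em}n\Big)^n\binom{n}{\lambda_1+1,\lambda_2,\lambda_3,\dots}\le(8em)^n$$
*labelings of any $m$ points.*

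*Proof sketch.* Reparametrize the tree so that it is affine in blocks of the displayed sizes, and apply Lemma 8 in Appendix B. ∎

We now state the upper bound.

**Theorem 1.** *For every dictionary,*
$$\mathrm{VC}(\mathcal W_{2k+1})\le\Big(1+O\Big(\frac{\log\log k}{\log k}\Big)\Big)T(k,N).$$

*Proof.* Suppose that $m\ge k+1$ points are shattered. By Lemmas 2 and 3,
$$m\le(k+1)\log(8N)+(\alpha k+2)\log(8em).$$
Since $\log x\le x$, we have $\log(8em)\le\log k+\log(16eL)+m/(2kL)$. Using $\alpha k+2\le2k$, we obtain
$$(1-1/L)\,m\le k\log N+\alpha k\log k+O(k\log L+\log N).$$
The right side is $(1+O(\log L/L))\,T(k,N)$. ∎

## 4 Necessary Number of Samples

In this section, we show that Theorem 1 is sharp. We arrange the sample in small clusters and label it with a product of many factors. Each factor carries one pattern of about $\log k$ signs. Placing a zero of the factor at a cluster makes its pattern visible there. A pattern is written down once and then used at many clusters, so almost all leaves are spent on placing zeros.

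**Placing Zeros with Few Leaves.** Write the features as $u_0,\dots,u_{N-1}$, and consider the curve
$$\gamma(t)=(t^N,t^{N+1},\dots,t^{2N-1}).$$
Call a nonzero real polynomial of degree $D$ *separated* if it has $D$ positive roots and the ratio of consecutive roots is at least $4^{D+1}$.

**Lemma 4.** *Let $N\ge2$ and let $Q$ be separated of degree $D$. There is a weighted tree $P$ with at most $D/\alpha+2N+1$ leaves such that $P(\gamma(t))=t^NQ(t)$.*

*Proof sketch.* Write $Q=A+t^NB\widetilde Q$, where $\deg A\le N-1$, $\deg B=N-1$, and $\widetilde Q$ is separated. This step spends $2N$ leaves and lowers the degree by $2N-1$. ∎

**Grouping the Clusters.** The next two lemmas assign clusters to factors. In both, the labels are first multiplied by a mask $h$ that is cheap to compute. Products of sign vectors are taken coordinatewise.

**Lemma 5.** *Let $\sigma_1,\dots,\sigma_r\in\{\pm1\}^\ell$. There are a sequence $h_1,\dots,h_r\in\{\pm1\}$ with at most $r/L$ sign changes, and a partition of $[r]$ into at most $2L2^\ell+4\sqrt{Lr2^\ell}$ groups, with the following property. Each group $G$ has a vector $\tau_G\in\{\pm1\}^\ell$ such that $h_b\sigma_b=(-1)^i\tau_G$ when $b$ is the $i$-th smallest element of $G$.*

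**Lemma 6.** *Let $\sigma_{s,b}\in\{\pm1\}^\ell$ for $(s,b)\in[d]\times[r]$, where $r\ge d2^\ell$. There are $h_1,\dots,h_r\in\{\pm1\}^\ell$, and a partition of $[d]\times[r]$ into at most $2r$ groups, with the following property. Each group $G$ contains at most one pair for each $s$, and $h_b\sigma_{s,b}$ has a constant value $\tau_G$ on $G$.*

*Proof sketch.* In both cases, choose the mask at random and bound a variance. ∎

Next, we state our main result.

**Theorem 2.** *For every rich dictionary with $N=pq\ge2$,*
$$\mathrm{VC}(\mathcal W_{2k+1})=\Big(1+O\Big(\frac{\log\log k}{\log k}\Big)\Big)\Big(k\log N+\big(1-\tfrac1{2N}\big)\log k!\Big).$$

*Proof.* By Theorem 1, only the lower bound remains. We construct strictly shattered sets of feature vectors.

**Case 1: $2\le N<2L^2$.** Let
$$r=\lfloor\alpha(k-50k/L)\rfloor,\qquad \ell=\lfloor\log(k/L^{11})\rfloor,\qquad t_b=4^{(r+1)b}\quad(b\in[r]).$$

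*The sample.* The tree $Y=u_1^N-u_0^{N+1}$ has $2N+1$ leaves and vanishes on $\gamma$. Let $\eta>0$ be small. For $b\in[r]$ and $\beta\in[\ell]$, obtain $u^{b,\beta}$ from $\gamma(t_b)$ by replacing the coordinate $u_1$ with
$$\big(t_b^{N(N+1)}+\eta\beta\big)^{1/N}.$$
Then $Y(u^{b,\beta})=\eta\beta$, and $u^{b,\beta}\to\gamma(t_b)$ as $\eta\to0$.

*The tree.* Let $\sigma_b\in\{\pm1\}^\ell$ be the desired labels of cluster $b$. Apply Lemma 5 to the vectors $(-1)^b\sigma_b$. Since $r\le k$ and $2^\ell\le k/L^{11}$, there are at most $6k/L^5$ groups. For each group $G$, Lemma 4 gives a tree $P_G$ with
$$P_G(\gamma(t))=t^N\prod_{b\in G}(1-t/t_b).$$
Let $R_G$ be the polynomial of degree at most $\ell$ with $R_G(0)=0$ and $R_G(\beta)=\tau_{G,\beta}$ for $\beta\in[\ell]$. Choose $\zeta>0$ smaller than every nonzero $|P_G(\gamma(t_b))|$. Define
$$H=h_1u_0\prod_{b:\,h_b\ne h_{b+1}}(2t_bu_0-u_1),\qquad g=H\prod_G\big(P_G+\zeta R_G(Y/\eta)\big).$$

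*The signs.* The sign of $H$ at $\gamma(t_b)$ is $h_b$. Neither $H$ nor $P_G$ depends on $\eta$. Hence, as $\eta\to0$, the factor indexed by $G$ tends at $u^{b,\beta}$ to
$$P_G(\gamma(t_b))+\zeta\tau_{G,\beta}\ne0.$$
Suppose that $b$ is the $i$-th smallest element of $G$. For small $\eta$, the factor of $G$ has sign $\tau_{G,\beta}$. The other groups contain exactly $b-i$ indices below $b$, so their factors contribute $(-1)^{b-i}$. Therefore
$$\operatorname{sign}g(u^{b,\beta})=h_b(-1)^{b-i}\tau_{G,\beta}=\sigma_{b,\beta}.$$
There are finitely many labelings, so one value of $\eta$ serves them all.

*The size.* Since $R_G$ has no constant term, $\zeta R_G(Y/\eta)$ is a linear combination of $Y,\dots,Y^\ell$. It needs at most $(2N+1)\ell^2$ leaves. The factor of $G$ thus has at most $|G|/\alpha+8L^4$ leaves. Including $H$, the total is at most
$$\frac r\alpha+\frac{6k}{L^5}\,8L^4+\frac{2k}L+1\le k+1.$$
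We have shattered $r\ell=\alpha k\log k-O(k\log L)$ points. This suffices, because $k\log N=O(k\log L)$.

**Case 2: $N\ge2L^2$.** Here the choice of features must also store labels. Let
$$d=L^2,\qquad r=\Big\lfloor\frac k{d+4L+2}\Big\rfloor,\qquad \ell=\Big\lfloor\log\frac rd\Big\rfloor,\qquad \nu=\Big\lfloor\log\frac N{2d}\Big\rfloor .$$
Reserve features $z_0,\dots,z_\ell$, and $d$ further disjoint sets of features, called *channels*. Channel $s$ consists of features $\psi_{s,\omega}$ indexed by $\omega\in\{\pm1\}^\nu$. This is possible since $\ell+1\le N/2$ and $d2^\nu\le N/2$.

We only use that, for some $\kappa\ge2$, each channel can independently be put in the following states:

- *off*: all its features equal 0;
- *on*: all its features equal 1;
- *probe $i$*, for $i\in[\nu]$: each $\psi_{s,\omega}$ has sign $\omega_i$ and absolute value in $(1/\kappa,\kappa)$.

For free features we may take $\kappa=2$.

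*The sample.* For each $(s,b)\in[d]\times[r]$, take points of two kinds. Unmentioned channels are off, and unmentioned $z$'s are zero.

- Point $\mathrm I(s,b,\beta)$, for $\beta\in[\ell]$: channel $s$ is on, $z_0=\kappa^{2b}$ and $z_\beta=1$.
- Point $\mathrm{II}(s,b,i)$, for $i\in[\nu]$: channel $s$ is in probe $i$, and $z_0=\kappa^{2b-1}$.

*The tree.* Let $\sigma_{s,b}\in\{\pm1\}^\ell$ be the desired labels of the points of the first kind. Apply Lemma 6 to the vectors $(-1)^{r-b}\sigma_{s,b}$. Define
$$F_G=z_0+\sum_{\beta=1}^\ell\tau_{G,\beta}z_\beta-\sum_{(s,b)\in G}\kappa^{2b}\psi_{s,\omega(s,b)},$$
$$H=\prod_{(b,\beta)\in E}(z_0-\kappa^{2b+1}z_\beta),\qquad g=H\prod_GF_G.$$
The set $E\subseteq[r]\times[\ell]$ and the indices $\omega(s,b)$ are chosen below. If $E$ is empty, $H$ is omitted.

*The signs.* Consider the point $\mathrm I(s,b,\beta)$. A factor $F_G$ with no pair from channel $s$ is positive. The factor containing $(s,b')$ equals $\kappa^{2b}-\kappa^{2b'}+\tau_{G,\beta}$. It is positive for $b'<b$, has sign $\tau_{G,\beta}$ for $b'=b$, and is negative for $b'>b$. Thus $\prod_GF_G$ has sign $h_{b,\beta}\sigma_{s,b,\beta}$.

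At the same point, the sign of $H$ is $(-1)^{|\{b'\ge b:\,(b',\beta)\in E\}|}$. Deciding membership in $E$ for $b=r,r-1,\dots,1$, we make this equal to $h_{b,\beta}$. All points of the first kind are then labeled correctly, whatever the indices $\omega(s,b)$ are.

Now consider $\mathrm{II}(s,b,i)$. Here $H$ is positive, and so is every $F_G$ with no pair from channel $s$. The factor containing $(s,b')$ equals $\kappa^{2b-1}-\kappa^{2b'}\psi_{s,\omega(s,b')}$. It is positive for $b'<b$, and has sign $-\omega_i(s,b')$ for $b'\ge b$. Hence
$$\operatorname{sign}g=\prod_{b'\ge b}\big(-\omega_i(s,b')\big).$$
Choosing $\omega(s,b)$ for $b=r,r-1,\dots,1$ produces any desired labels.

*The size.* The number of leaves is at most $rd+2r(\ell+1)+2r\ell\le k$. The number of shattered points is
$$rd(\ell+\nu)=(1-O(1/L))\,k\,\big(\log(kN)-O(\log L)\big).$$
This is at least $(1-O(\log L/L))\,T(k,N)$. ∎

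The lower bound of [15] uses the basis $\cos(i\pi x)$, up to scaling. This basis is not rich for $q\ge2$, but the constructions still apply.

**Corollary 1.** *Let $\phi_i(x)=\cos(i\pi x)$ for $i\in[q]$. For all $p\ge2$ and $q\ge1$,*
$$\mathrm{VC}(\mathcal W_{2k+1})=\Theta(k\log(pq)+\log k!).$$
*If $p\ge2L^2$, the formula of Theorem 2 holds.*

*Proof.* First let $p\ge2L^2$. Put $\nu_1=\lfloor\log(p/(2d))\rfloor$ and $\nu_2=\max(0,\lfloor\log q\rfloor-2)$. We repeat Case 2 with $\nu=\nu_1+\nu_2=\log N-O(\log L)$.

Each feature $z_\beta$ is a rescaled copy of $\phi_1$ on its own covariate. Each channel receives $2^{\nu_1}$ covariates and uses the frequencies $1+4j$ with $0\le j<2^{\nu_2}$. It is off when all its covariates equal $1/2$, and on when they all equal $0$.

Index the covariates of a channel by $\nu_1$ bits. For each bit position, take the probe that sets each covariate to that bit of its index. The features then equal $\pm1$, and these probes identify the covariate.

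For $0\le i<\nu_2$, take the probe that sets all covariates of the channel to $2^{-i-2}$. The value $\cos(\pi(1+4j)/2^{i+2})$ is nonzero. It depends only on bits $0,\dots,i$ of $j$, and changes sign when bit $i$ is flipped. These probes therefore identify $j$. Thus the $2^\nu$ features have distinct sign vectors, and Case 2 applies with $\kappa$ large enough.

For general $p\ge2$, the rich subdictionary $\{\phi_1\}$ gives the lower bound $\Omega(k\log(kp))$. Also, use one covariate for $z_0$ and another for a single channel with $\nu=\nu_2$. The products $\prod_{b\le k/2}(z_0-\kappa^{2b}\psi_{1,\omega(1,b)})$ shatter $\lfloor k/2\rfloor\nu_2$ points of the second kind. The larger of these two bounds is $\Omega(k\log(kpq))$. Theorem 1 gives the upper bounds. ∎

**Corollary 2.** *In the setting of Theorem 2 or Corollary 1, let $\varepsilon,\delta\in(0,1/100)$. The number of samples that is necessary and sufficient for excess misclassification risk $\varepsilon$ over $\mathcal W_{2k+1}$, with probability $1-\delta$ and for every distribution, is*
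$$\Theta\Big(\frac{k\log(pq)+\log k!+\log(1/\delta)}{\varepsilon^2}\Big).$$
*If the labels are produced without noise by a member of the class, $\varepsilon^2$ is replaced by $\varepsilon$.*

*Proof.* For VC dimension $D\ge2$, the two sample complexities are $\Theta((D+\log(1/\delta))/\varepsilon^2)$ [1] and $\Theta((D+\log(1/\delta))/\varepsilon)$ [5]. ∎

**Remark 1.** With unit weights, Lemma 2 bounds the dimension by $(k+1)\log(8N)$. The term $\log k!$ is therefore a cost of fitting the weights. It also needs a second variable. For $N=1$, all trees lie in a linear space of dimension at most $k+1$. For the cosine basis with $p=1$, they lie in one of dimension $(k+1)q+1$.

## 5 Number of Samples for a Known Tree

In this section, the tree is fixed and only its weights are learned. The role of $\log k!$ is then played by $\Lambda(f)=\sum_j\log(c_j!)$. We begin with a product of thresholds.

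**Lemma 7.** *The functions $\xi\mapsto\prod_{v=1}^c(t_v-\xi_v)$, with $t\in(0,\infty)^c$, strictly shatter a set of at least $\log c!-O(1)$ points of $[0,1]^c$.*

*Proof sketch.* Random points admit half of all labelings. A further $O(\log c)$ coordinates supply the rest. ∎

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let the dictionary be rich, and let $f$ have distinct leaf labels and $a\ge1$ additions. With $\Lambda=\Lambda(f)$,*
$$\max\{a,\ \Lambda-Ca\}\le\mathrm{VC}(\mathcal W(f))\le\Lambda+Ca\log(2+\Lambda/a).$$
*In particular, the dimension is $\Theta(a+\Lambda)$, and it is $(1+o(1))\Lambda$ whenever $\Lambda/a\to\infty$. The upper bound holds for all dictionaries and leaf labels.*

*Proof.* For the upper bound, let $n=a+1$ and $\theta=n/(n+\Lambda)$. The numbers $i^{-1-\theta}/(1+1/\theta)$, for $i\ge1$, sum to at most 1. By the multinomial theorem,
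$$\log\binom n{\lambda_1+1,\lambda_2,\dots}\le(1+\theta)\Lambda+n\log(1+1/\theta)\le\Lambda+n+n\log(2+\Lambda/n).$$
Suppose that $m\ge n$ points are shattered, and put $x=m/n$ and $y=\Lambda/n$. Lemma 3 gives
$$x\le y+\log x+\log(2+y)+6.$$
This first implies $x=O(1+y)$, and then $x\le y+O(\log(2+y))$, as required.

For the lower bound, call a set of addition nodes a *clique* if the lowest common ancestor of any two of them is a multiplication. The additions can be partitioned into cliques of sizes $c_1,c_2,\dots$. To see this, follow the recursion for the profile. At an addition, keep the cliques of both children and add the node as a singleton. At a multiplication, unite the $j$-th largest cliques of the two children, for each $j$.

Define a set $M(v)$ of leaves for each node $v$. For a leaf, it is the leaf itself. For an addition, it is the set of the left child. For a multiplication, it is the union of the sets of both children. Take positive weights, and let $W(v)$ be their product over $M(v)$. For an addition $v$ with children $v_l,v_r$, put
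$$t_v=W(v_r)/W(v_l).$$
These ratios can be given arbitrary positive values. Indeed, process the additions from the bottom up, and rescale the subtree at $v_r$ as in the proof of Lemma 1. This changes $W(v_r)$ by any positive factor and preserves the ratios inside that subtree.

Fix a clique $K$ and $\xi\in[0,1]^K$. We claim that there is a feature vector, independent of the weights, at which the tree has the sign of $\prod_{v\in K}(t_v-\xi_v)$. We construct it recursively, allowing $K$ to be empty. The choices are compatible because the leaf labels are distinct.

- At a leaf, set the feature to 1.
- At a multiplication, split $K$ between the children and recurse in both.
- At an addition outside $K$, one child contains all of $K$. Recurse there, and set the features of the other child to 0.
- At an addition $v\in K$, no other node of $K$ lies below $v$. Set one feature in $M(v_l)$ to $-\xi_v$, the other features in $M(v_l)\cup M(v_r)$ to 1, and the remaining features below $v$ to 0. The value at $v$ is then $W(v_l)(t_v-\xi_v)$.

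Apply this claim to the points of Lemma 7, once for each clique of the partition. Different cliques involve disjoint sets of ratios, so the union of the resulting samples is strictly shattered. There are at most $a$ cliques, so its size is at least $\Lambda-O(a)$. Using the partition into singletons instead, with the single point $\xi=1/2$ for each, shatters $a$ points. ∎

**Remark 2.** A product of $p$ sums, each with $q\ge2$ terms, has $\Lambda=(q-1)\log p!$. Its dimension is thus $(1+o(1))(q-1)p\log p$ as $p\to\infty$.

For the alternating tree of the introduction, let $f_0$ be a leaf and $f_{h+1}=(f_h+f_h)*(f_h+f_h)$, with fresh features in every copy. Then $k=4^h-1$, and the profile has $2^{j-1}$ entries equal to $2^j$ for each $j\in[h]$. Hence $\Lambda=\frac13k\log k-O(k)$.

## 6 Concluding Remarks

Two extensions seem worthwhile. Our shattered sets have very small margins, so our lower bounds concern the misclassification rate and do not transfer to the Lipschitz losses of [15]. It would be interesting to know how much numerical precision the weights need before the term $\log k!$ appears. It would also be interesting to find the leading constant for a fixed number of algebraically dependent features. For the cosine basis with fixed $p,q\ge2$, we have determined only the order of growth.

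## A Detailed Proofs

### A.1 Proof for Lemma 1

To multiply a subtree by $c>0$, proceed recursively. At a leaf, multiply the weight by $c$. At an addition, multiply both children by $c$. At a multiplication, multiply both children by $\sqrt c$. A leaf with $j$ multiplications above it has its weight multiplied by $c^{2^{-j}}$. Hence $\|w\|_1\to0$ as $c\to0$. ∎

### A.2 Proof for Lemma 2

There are at most $4^j$ ordered binary trees with $j$ internal nodes. Each has $2^jN^{j+1}$ labelings. Summing over $j\le k$ gives the first claim.

For the second claim, take a representation of the function with the fewest leaves. Let it have $s\le k+1$ leaves and $\mu$ multiplications. Cut the two edges below every multiplication. This gives $2\mu+1$ pieces, each of which adds up some leaves and some multiplication nodes.

Two leaves of one piece with the same feature could be merged by adding their weights. By minimality, every piece contains at most $N$ leaves, so $s\le N(2\mu+1)$. Therefore
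$$a+1=s-\mu\le\alpha s+\tfrac12\le\alpha k+2.\qquad∎$$

### A.3 Proof for Lemma 3

At an addition, the sequences $(\lambda_i)$ of the children are added termwise, and $\lambda_1$ increases by one. At a multiplication, they are merged and sorted. The latter follows from the identity $c_j=|\{i:\lambda_i\ge j\}|$.

We construct a polynomial $\Gamma_f(\theta,u)$ in the features $u$ and in parameters $\theta\in\mathbb R^n$. The parameters are divided into blocks of sizes $\lambda_1+1,\lambda_2,\dots$, and we require two properties:

1. $\Gamma_f$ is affine in each block, and homogeneous linear in the first block.
2. For every choice of nonzero weights, the tree equals $\Gamma_f(\theta,\cdot)$ for some $\theta$ with nonzero entries.

For a leaf, take its weight as the parameter. For $f=f'+f''$, take $\Gamma_{f'}+\Gamma_{f''}$ and unite the $i$-th blocks for each $i$.

For $f=f'*f''$, assume by symmetry that $\lambda_1(f')\ge\lambda_1(f'')$. We can divide the first block of $f''$ by its first entry, and multiply the first block of $f'$ by the same number, without changing the product. Thus we take $\Gamma_{f'}\Gamma_{f''}$ with that entry fixed to 1. We keep all nonempty blocks separate, put the first block of $f'$ first, and sort the others by size. Both properties hold, and the blocks have the stated sizes.

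Now fix $m$ points with feature vectors $u^1,\dots,u^m$. Choose one weighted tree $g$ for each realizable labeling. For a common small $\eta>0$, each $g-\eta$ realizes its labeling strictly. After a small perturbation, we may assume that all weights are nonzero. Every labeling is therefore a strict sign pattern of the polynomials $\Gamma_f(\theta,u^j)-\eta$, and Lemma 8 applies. Finally, the multinomial coefficient is at most $n^n$. ∎

### A.4 Proof for Lemma 4

If $\deg A\le N-1$, there is a linear form $\widehat A$ with $N$ leaves such that $\widehat A(\gamma(t))=t^NA(t)$. Write
$$Q=A+t^NU,\qquad \deg A\le N-1.$$
If $D\le2N-2$, then $P=\widehat A+u_0\widehat U$ has $2N+1$ leaves and is as required.

Suppose that $D\ge2N-1$. We first locate the roots of $U$. For this purpose, normalize $Q=\prod_{j=1}^D(1-t/\rho_j)$ with $\rho_1<\dots<\rho_D$. Let $i>N$ and $t\in\{\rho_i/2,2\rho_i\}$. Separation gives $|1-t/\rho_j|\ge t/(2\rho_j)\ge1$ for $j<i$, and $|1-t/\rho_j|\ge1/2$ for $j\ge i$. Consequently,
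$$|Q(t)|\ge2^{-D}\prod_{j=1}^N\frac t{\rho_j}.$$
The coefficient of $t^j$ in $Q$ has absolute value at most $\binom Dj/(\rho_1\cdots\rho_j)$. Hence
$$|A(t)|\le2^D\prod_{j=1}^{N-1}\frac t{\rho_j}\le4^D\frac{\rho_N}t\,|Q(t)|\le\frac12|Q(t)|.$$
Thus $U$ has the sign of $Q$ at both $\rho_i/2$ and $2\rho_i$, and so it has a root between them. This accounts for all $D-N$ roots of $U$. Their consecutive ratios are at least $4^D$.

Factor $U=B\widetilde Q$ over the reals with $\deg B=N-1$. Then $\widetilde Q$ is separated and has degree $D-(2N-1)$. Let $\widetilde P$ be its tree, obtained by induction, and set
$$P=\widehat A+\widehat B*\widetilde P.$$
On the curve, this equals $t^NA+t^{2N}B\widetilde Q=t^NQ$. We have added $2N=(2N-1)/\alpha$ leaves, which completes the induction. ∎

### A.5 Proof for Lemma 5

Split $[r]$ into consecutive blocks of length $L$, the last possibly shorter. Let $h$ be constant on each block, with independent uniform signs. It has at most $r/L$ sign changes.

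Fix a pair $\{\tau,-\tau\}$, and let $r_\tau$ be the number of indices $b$ with $\sigma_b=\pm\tau$. Read these indices in increasing order. Define a walk $S$ from 0 that steps up when $h_b\sigma_b=\tau$ and down otherwise.

Put two indices in the same group if their steps cross the same half-integer. Successive crossings of a level alternate in direction, so each group has the required form with $\tau_G=\pm\tau$. There are at most $2\max|S|$ such groups.

Observed at the ends of the blocks, $S$ is a martingale with final variance at most $Lr_\tau$. By Doob's $L^2$ inequality, its expected maximum absolute value at these times is at most $2\sqrt{Lr_\tau}$. Within a block, $S$ moves by at most $L$. The expected number of groups for this pair is therefore at most $2L+4\sqrt{Lr_\tau}$.

Sum over the at most $2^\ell$ pairs and apply the Cauchy–Schwarz inequality. The expected total is at most $2L2^\ell+4\sqrt{Lr2^\ell}$, so some $h$ meets this bound. ∎

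### A.6 Proof for Lemma 6

Choose $h_1,\dots,h_r$ independently and uniformly. Let $n_{s,\tau}$ count the indices $b$ with $h_b\sigma_{s,b}=\tau$. It is binomial, with mean $M=r2^{-\ell}\ge d$ and variance at most $M$. Hence
$$\mathbb E\max_sn_{s,\tau}\le M+\Big(\sum_s\operatorname{Var}n_{s,\tau}\Big)^{1/2}\le M+\sqrt{dM}\le2M.$$
The pairs with value $\tau$ can be split into $\max_sn_{s,\tau}$ groups, each containing at most one pair for each $s$. The expected total number of groups is at most $2M2^\ell=2r$. ∎

### A.7 Proof for Lemma 7

We may assume that $c$ is large. Let $j=\lceil2\log c\rceil$, $n=c-j$ and $m=\lfloor n\log n\rfloor$. Then $m=c\log c-O(\log^2c)\ge\log c!$.

Draw $m$ points and two threshold vectors $t,t'$ independently and uniformly from $(0,1)^n$. Given $t$ and $t'$, the two products have the same sign at a random point with probability
$$\tfrac12\Big(1+\prod_{v=1}^n(1-2|t_v-t'_v|)\Big).$$
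For every integer $s\ge0$,
$$\mathbb E(1-2|t_v-t'_v|)^s=\frac12\int_{-1}^1(1+z)z^s\,dz\in\Big[0,\frac1{s+1}\Big].$$
The probability of agreement at all $m$ points is therefore at most
$$2^{-m}\sum_{s=0}^m\binom ms(s+1)^{-n}.$$
The term $s=0$ of the sum equals 1. The other terms fall into three ranges:

- The range $1\le s\le\sqrt n$ contributes at most $(m+1)^{\sqrt n}2^{-n}=o(1)$.
- The range $\sqrt n<s<2n$ contributes at most $(em/(2n))^{2n}n^{-n/2}=o(1)$.
- The range $s\ge2n$ contributes at most $2^m(2n)^{-n}\le2^{-n}$.

Hence, for some fixed points, two random threshold vectors give the same labeling with probability at most $2^{1-m}$. By the Cauchy–Schwarz inequality, at least $2^{m-1}$ labelings have positive probability. These are realized strictly.

Let $X\subseteq\{\pm1\}^m$ be the set of labelings not yet realized, and let $\rho\le1/2$ be its density. For uniform $z\in\{\pm1\}^m$, the expected density of $X\cap zX$ is $\rho^2$. Fix a vector $z$ for which the density is at most this value.

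Add a coordinate that equals $1/4$ at the points where $z$ is $+1$, and $3/4$ at the others. In this coordinate, the threshold 1 preserves a labeling, and the threshold $1/2$ multiplies it by $z$. The labelings still missing thus lie in $X\cap zX$. After $j$ such steps, their density is at most $2^{-2^j}\le2^{-c^2}<2^{-m}$, so none is missing. ∎

## B Technical Lemma

The following is a blockwise version of Warren's bound [14]. We derive it from the multihomogeneous Bézout theorem [10], in this form. Suppose that $n$ complex unknowns are divided into blocks of sizes $n_1,\dots,n_s$. Then $n$ polynomial equations, each of degree at most one in every block, have at most $\binom n{n_1,\dots,n_s}$ isolated solutions.

**Lemma 8.** *Let $P_1,\dots,P_m$ be real polynomials in $n\le m$ variables. Suppose that each is affine in each of the blocks of a fixed partition with sizes $n_1,\dots,n_s$. Then the number of $\sigma\in\{\pm1\}^m$ for which some $\theta$ satisfies $\sigma_jP_j(\theta)>0$ for all $j$ is at most*
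$$\Big(\frac{8em}n\Big)^n\binom n{n_1,\dots,n_s}.$$

*Proof.* Choose $\epsilon_1,\dots,\epsilon_m>0$ so small that, for every realizable $\sigma$, the closed set
$$K_\sigma=\{\theta:\sigma_jP_j(\theta)\ge\epsilon_j\text{ for all }j\}$$
is nonempty. These sets are pairwise disjoint. For $J\subseteq[m]$, let $P_J=(P_j)_{j\in J}$ and
$$\Psi_J(\theta,\mu)=\Big(P_J(\theta),\ \theta-\sum_{j\in J}\mu_j\nabla P_j(\theta)\Big).$$
By Sard's theorem, we may choose the $\epsilon_j$ and a point $c\in\mathbb R^n$ so that, for all $J$ and $\sigma$, the vector $y=(\sigma_j\epsilon_j)_{j\in J}$ is a regular value of $P_J$, and $(y,c)$ is a regular value of $\Psi_J$.

Let $\theta$ be a point of $K_\sigma$ nearest to $c$, and let $J$ index the constraints that hold with equality there. Their gradients are linearly independent, so $|J|\le n$ and Lagrange multipliers exist. Thus $\Psi_J(\theta,\mu)=(y,c)$ for some $\mu$. The Jacobian at this solution is invertible, so the solution is isolated over $\mathbb C$.

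This system has $n+|J|$ equations and unknowns. Each equation is affine in each original block and in the new block $\mu$. Its number of isolated solutions is at most
$$\binom{n+|J|}{|J|}\binom n{n_1,\dots,n_s}\le4^n\binom n{n_1,\dots,n_s}.$$
There are at most $\sum_{i\le n}2^i\binom mi\le(2em/n)^n$ choices of $(J,y)$. Since $\theta$ determines $\sigma$, the bound follows. ∎
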